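# Active Ranking in Few Rounds of Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ known objects in $\mathbb R^d$ are ranked by their distances from an unknown reference point. Jamieson and Nowak showed that comparisons chosen in advance are nearly useless for identifying the ranking, and that even a fully sequential algorithm can need $n-1$ of them. We determine how far the sequential structure can be relaxed in the worst case. With $k\ge3$ rounds of queries and $2\le d\le n$, the optimal number of comparisons is $n+n^{3/k}d^{1-2/k}$, up to logarithmic factors. Thus three rounds suffice for a nearly linear number of comparisons in any fixed dimension. Two rounds do not: they cost $n^{4/3}$ in the plane, again up to logarithms, and $n^{3/2-1/(4d)+O(1/d^2)}$ in fixed dimension $d$. Once $d\ge4\log_2n$, the embedding can save a two-round algorithm as little as a factor $O(\sqrt{\log n})$ over ordinary sorting. The lower bounds come from explicit embeddings and hold for randomized algorithms that may err.

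## 1 Introduction

An embedding of $n$ objects in $\mathbb R^d$ reduces the number of possible rankings from $n!$ to at most $n^{2d}$. Jamieson and Nowak [1] asked how a learner can profit from this, and found that the answer depends on adaptivity. Pairs drawn in advance must number of order $n^2$. Pairs selected one at a time can be far fewer, although an arrangement of objects on a parabola forces $n-1$ comparisons. In fixed dimension that example is tight up to a constant, because Fredman's algorithm [2] identifies a member of any known family $\Sigma$ of rankings with $\log_2|\Sigma|+2n$ comparisons.

This paper treats the range between these extremes, where comparisons are submitted in $k$ batches. Without an embedding the cost is $\Theta(n^{1+1/k})$ for fixed $k$ [3, 4]. With one, about $n$ random comparisons already determine the ranking up to about $dn$ inversions, so a second batch of similar size might be expected to finish the job. It cannot, even in the plane. The first batch can leave very many different small errors possible, and the second must be prepared for all of them.

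### 1.1 Problem statement

We use the two assumptions of [1].

**A1 Embedding.** The objects have known locations $\theta_1,\dots,\theta_n\in\mathbb R^d$ in general position. The unknown ranking $\sigma$ lists them by increasing distance from a reference point, without ties. We write $\Sigma_{n,d}$ for the set of such rankings.

**A2 Consistency.** A query on two objects returns their order in $\sigma$.

Rankings correspond to cells in an arrangement of $\binom n2$ bisecting hyperplanes, so $|\Sigma_{n,d}|\le n^{2d}$. A *$k$-round algorithm* submits $k$ batches of queries, each chosen after the previous batches have been answered.

**Definition 1.** $M_k(n,d)$ is the least $M$ with the following property. Every embedding of $n$ objects in $\mathbb R^d$ admits a randomized $k$-round algorithm that, for every $\sigma\in\Sigma_{n,d}$, outputs $\sigma$ with probability at least $2/3$ and makes at most $M$ queries in expectation.

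Throughout, $n$ is sufficiently large. Constants are absolute unless they carry a subscript $d$.

Our first result is the trade-off between rounds, dimension and queries. Put $B=n+n^{3/k}d^{1-2/k}$. For all $k\ge3$ and $2\le d\le n$,

$$\Omega(B/\log n)\ \le\ M_k(n,d)\ \le\ O(kB\log^5n).\tag{1}$$

For fixed $k\ge 3$, a nearly linear number of queries therefore suffices precisely when $d$ is at most about $n^{(k-3)/(k-2)}$. Three rounds handle polylogarithmic dimension, and four handle dimension $\sqrt n$. At $d=n$ we recover the exponent $1+1/k$ of unconstrained sorting. The bounds (1) also hold for $k=2$ when $d\ge4\log_2n$, and then $B$ has order $n^{3/2}$.

Our second result concerns two rounds in fixed dimension. Put

$$\alpha(d)=\frac{3d-2}{2d-1}=\frac32-\frac1{4d-2}.$$

For every fixed $d\ge2$,

$$\Omega_d\big(n^{\max\{4/3,\ \alpha(d-1)\}}\big)\ \le\ M_2(n,d)\ \le\ O_d\big(n^{\alpha(d)}\log^{3/2}n\big).\tag{2}$$

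In the plane both exponents equal $4/3$. For fixed $d\ge3$ they differ by $O(1/d^2)$, and we do not close this gap.

Theorems 1 and 2 give the lower bounds. Theorems 3 and 4 give the upper bounds, with algorithms that are always correct.

## 2 Motivation and related work

When comparisons come from people, each round is a questionnaire that has to be sent out and returned. The number of rounds can then matter as much as the number of questions.

Sorting in rounds is classical. Alon, Azar and Vishkin [3] gave a randomized algorithm with $O(n^{1+1/k})$ comparisons for fixed $k$, and Alon and Azar [4] proved it optimal. Together with [1], this places the worst-case cost under A1 between order $n+d^{1+1/k}$ and order $n^{1+1/k}$. We know of no better earlier bounds for constant $k\ge2$. Häggkvist and Hell [5] showed that merging two sorted lists in two rounds takes order $n^{4/3}$ comparisons. Our planar example realizes, with Euclidean distances, the diagonal-of-blocks adversary used for merging in [5, 6]. One reading of (2) is that two-round ranking is as hard as merging in the plane, and approaches the difficulty of sorting as $d$ grows.

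The main analysis in [1] concerns a uniformly random ranking and a sequential algorithm. Bodini [7] recently showed that a lemma in that analysis fails, and that the algorithm's average cost can be of order $d^{3/2}\log n$ rather than $d\log n$. We do not use the average-case analysis. Alon, Moran and Moran [8] study geometric rankings with a different kind of feedback, and also obtain hard instances from polynomials on the moment curve.

Several of our tools are borrowed. Random pivots are standard in parallel sorting. Sampling pairs at every distance scale of a provisional ranking appears in the work of Ailon, Begleiter and Ezra [9] on approximate ranking. Section 3 uses inner-product hashing and the squared polynomials that show cyclic polytopes to be neighborly. Section 5 uses the polynomial partitions of Guth and Katz [10].

## 3 Geometry of hard embeddings

### 3.1 Reductions

A small perturbation of the objects preserves every realizable ranking. Our constructions therefore need not be in general position. Also, $M_k(n,d)$ is nondecreasing in $d$ and in $n$. To add objects, fix one reference point for each ranking, and put the new objects so far away that they come last in a fixed order.

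Any strict ranking by a linear score $v\cdot\theta$ is a distance ranking. Indeed, for the reference $r=-Kv/2$ we have $\|\theta-r\|^2=K\,v\cdot\theta+\|\theta\|^2+\|r\|^2$, and $K$ may be taken large.

Now fix any distribution on rankings and any $q\ge10M_k(n,d)$. Stop an optimal algorithm before it exceeds $q$ queries, and fix its random choices. By Markov's inequality and averaging, we obtain a deterministic $k$-round algorithm that succeeds with probability greater than $1/2$ and makes at most $q$ queries whatever the answers. We call this a *successful algorithm with budget $q$*.

**Lemma 1.** *Let $\sigma_x$ be distinct rankings indexed by integers $x$, such that the answer to each query is monotone in $x$. Call a query relevant if its answer is not constant. For a deterministic algorithm, there are at most $\prod_r(b_r+1)$ values of $x$ on which it outputs $\sigma_x$ after making at most $b_r$ relevant queries in each round $r$.*

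*Proof.* Any $b$ monotone binary functions take at most $b+1$ joint values. The runs in question therefore have at most $\prod_r(b_r+1)$ transcripts, and each transcript determines one output. ∎

### 3.2 Lower bounds in the plane

The example in [1] has one cell with linearly many sides. We create many such cells by sliding one row of objects past another, and then replace each object by a cluster.

Fix integers $\nu,\beta\ge1$. Let $T=10\beta^2\nu^2$, and let $\Lambda$ be large. There are $3\nu\beta$ objects:

- For $y\in[2\nu]$, the cluster $A_y$ consists of the points $(-\Lambda-Ty-\beta u,\ 0)$ with $1\le u\le\beta$.
- For $c\in[\nu]$, the cluster $B_c$ consists of the points $(\Lambda+Tc+v,\ 2\beta c\sqrt{2\Lambda})$ with $0\le v<\beta$.

Given $t,c^*\in[\nu]$ and an integer $0\le x<\beta^2$, set $s=2\beta c^*$ and take the reference point

$$r=\Big(-\tfrac12\big(Tt+x+\tfrac12+s^2\big),\ \ s\sqrt{2\Lambda}\Big).$$

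As $\Lambda\to\infty$, the quantity $(\|\theta-r\|^2-\Lambda^2)/(2\Lambda)-r_1-s^2$ converges to

$$Ty+\beta u\quad\text{on }A_y,\qquad\quad T(c+t)+v+x+\tfrac12+4\beta^2(c-c^*)^2\quad\text{on }B_c.$$

These limits are distinct, so they determine the ranking when $\Lambda$ is large.

Let $\tau_t$ be the order that lists $A_1,A_2,\dots$ and puts each $B_c$ directly after $A_{c+t}$, with each cluster sorted by $u$ or $v$. Our ranking agrees with $\tau_t$ except on the *special bundle* of pairs $B_{c^*}\times A_{c^*+t}$. In that bundle, object $v$ precedes object $u$ exactly when $x<\beta u-v$. The thresholds $\beta u-v$ take each value $1,\dots,\beta^2$ once.

**Theorem 1.** *Assume A1–2 and $d\ge2$. Then $M_2(n,d)=\Omega(n^{4/3})$, and $M_k(n,d)=\Omega(n)$ for every $k$.*

*Proof.* Take $\nu=\beta^2$, with $\beta$ maximal subject to $3\beta^3\le n$. Choose $t,c^*,x$ uniformly and independently, and consider a successful two-round algorithm with budget $q$.

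The $\nu^2$ possible special bundles are disjoint. Hence the first batch meets the actual one with probability at most $q/\nu^2$. If it does not, the first answers are those of $\tau_t$, and the second batch is a set $Q_t$ that depends on $t$ alone. On average over $c^*$, at most $q/\nu$ pairs of $Q_t$ lie in the special bundle. Lemma 1, applied to $x$, gives

$$\frac12<\frac q{\nu^2}+\frac{q/\nu+1}{\beta^2}=\frac{2q}{\beta^4}+\frac1{\beta^2}.$$

Thus $q=\Omega(\beta^4)=\Omega(n^{4/3})$.

For the second claim take $\beta=t=1$, $x=0$ and $\nu=\lfloor n/3\rfloor$. Each of the $\nu$ rankings differs from $\tau_1$ on a single pair of its own. Run the algorithm on the answers of $\tau_1$. All rankings whose pair is not queried in this run lead to the same output, so $1/2<(q+1)/\nu$. ∎

### 3.3 Lower bounds in higher dimensions

The formula in (1) has a simple explanation. A first batch of $q$ queries can overlook an object that has moved by about $n^2/q$ positions. The second batch cannot yet aim at that object, so it narrows the object's position by only a factor $q/n$. If about $d$ objects have moved, each later batch gains a factor $q/d$. Finishing then requires

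$$\frac{n^2}{q}\cdot\frac nq\cdot\Big(\frac dq\Big)^{k-2}\lesssim1.$$

We now build an embedding in which this happens.

Fix positive integers $L,h,D,m$ with $m^D\ge2L$, and put $S=Dmh$. The objects are the $N=6LS$ pairs $(\ell,y)$, where $0\le\ell<2L$ is the *level* and $y\in[3S]$. Number them $1,\dots,N$ in order of nondecreasing level. Let $z_\ell\in\{0,\dots,m-1\}^D$ be the vector of base-$m$ digits of $\ell$.

For a *key* $a\in[h]^D$, define

$$\chi_a(\ell,y)=y+a\cdot z_\ell.$$

Objects with the same value of $\chi_a$ form a *chain*. A chain has at most one object on each level. For a uniformly random key, two given objects share a chain with probability at most $1/h$. To see this for objects on different levels, fix all coordinates of $a$ except one where their digits differ.

Call $(\ell,y)$ a *candidate* if $\ell\ge L$ and $S<y\le2S$. There are $N/6$ candidates. Since $0\le a\cdot z_\ell\le S$, the chain of a candidate contains every level.

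The family $\mathcal F_p$ consists of the rankings obtained as follows.

1. Choose a key $a$, and sort the objects by $\chi_a$ and then by level.
2. Choose distinct candidates $i_1,\dots,i_p$, called *movers*, and destinations $t_1,\dots,t_p\in\{0,\dots,L-1\}$.
3. Move each $i_s$ to just before the object of level $t_s$ in its chain. Movers sent to the same place are listed by number.

**Lemma 2.** *The family $\mathcal F_p$ can be realized by linear scores in dimension $D+2p+2$. The family $\mathcal F_1$ can be realized in dimension $D+2$.*

The coordinates are given in Appendix A.1.

**Lemma 3.** *Let $k\ge2$, $1\le p\le N/12$ and $q\ge N$. Choose the key, the sequence of movers and the destinations uniformly and independently. If there is a successful $k$-round algorithm with budget $q$, then*

$$q>\frac{Nh}{120}\qquad\text{or}\qquad\frac{241q}{N}\Big(\frac{21q}{p}\Big)^{k-2}>\frac L5.$$

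*Proof.* Suppose $q\le Nh/120$. We show that each of three events has probability at most $1/10$.

Let $F_1$ be the event that the first batch compares $i_1$ with a member of its chain. That batch is fixed, and on average at most $12q/N$ of its pairs contain $i_1$. The key is independent of $i_1$, so $\mathbb P(F_1)\le12q/(Nh)\le1/10$.

Let $F_2$ be the event that $F_1$ fails and more than $240q/N$ pairs of the second batch contain $i_1$. Let $\sigma^-$ be the ranking in which only $i_2,\dots,i_p$ are moved. If $F_1$ fails, the second batch is the one used on $\sigma^-$. Condition on the key and on the other movers and their destinations. This fixes that batch, while $i_1$ remains uniform over at least $N/12$ candidates. On average at most $24q/N$ of its pairs contain $i_1$, so $\mathbb P(F_2)\le1/10$.

Let $F_3$ be the event that more than $20q/p$ queries in the whole run contain $i_1$. The movers are exchangeable, and their query counts sum to at most $2q$. Hence $\mathbb P(F_3)\le1/10$.

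Now fix everything except $t_1$. Every answer is monotone in $t_1$, and a relevant query must compare $i_1$ with a member of its chain. By Lemma 1, the algorithm succeeds outside $F_1\cup F_2\cup F_3$ for at most $(240q/N+1)(20q/p+1)^{k-2}$ of the $L$ values of $t_1$. It must do so with probability greater than $1/2-3/10$. Since $q\ge N\ge p$, the second alternative follows. ∎

**Theorem 2.** *Assume A1–2.*

*(a) If $k\ge2$ and $4\log_2n\le d\le n$, then $M_k(n,d)=\Omega\big((n^3d^{k-2}/\log n)^{1/k}\big)$.*

*(b) For fixed $d\ge3$, we have $M_2(n,d)=\Omega_d(n^{\alpha(d-1)})$.*

*Proof.* (a) Let $q=\max\{n,10M_k(n,d)\}$, which is $O(M_k(n,d))$ by Theorem 1. Take

$$m=2,\quad D=\lceil\log_2n\rceil,\quad h=\lceil240q/n\rceil,\quad L=\lfloor n/(6S)\rfloor,\quad p=\lfloor d/24\rfloor.$$

Then $S=O((q/n)\log n)$. If $L=0$, then $q=\Omega(n^2/\log n)$, which exceeds the claimed bound.

Otherwise $n/2<N\le n$ and $L=\Omega(n^2/(q\log n))$. We have $m^D\ge2L$ and $D+2p+2\le d$, so Lemma 2 applies. We also have $p\le N/12$ and $N\le q\le Nh/120$. The second alternative of Lemma 3 therefore holds, and gives $q^k\ge c^kn^3d^{k-2}/\log n$ for an absolute constant $c>0$.

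(b) Take $D=d-2$, $p=1$, $h=L$ and $m=\lceil(2L)^{1/D}\rceil$. Then $N=\Theta_d(L^{2+1/D})$. Choose $L$ maximal with $N\le n$, and let $q=\max\{N,10M_2(n,d)\}$. Both alternatives of Lemma 3 give

$$q=\Omega(NL)=\Omega_d\big(n^{1+D/(2D+1)}\big).$$

This exponent equals $\alpha(d-1)$. ∎

If $k\ge3$ and $d<4\log_2n$, then $B=O(n\log n)$. Theorems 1 and 2 therefore prove the lower bounds in (1) and (2).

## 4 Analysis of an algorithm with $k$ rounds

The algorithm of this section works for any known family $\Sigma$ of rankings, and its cost is bounded in terms of $n$ and $|\Sigma|$. It can be viewed as a version of Fredman's theorem with few rounds.

Let $W$ consist of the powers of two from $1$ up to the first one exceeding $n^2$. Put

$$\lambda=|W|=O(\log n),\qquad H=\ln|\Sigma|+6\ln n,\qquad q=\max\big\{n,\ 4\lambda H,\ n^{3/k}(4\lambda H)^{1-2/k}\big\}.$$

Define $\Phi_1=\max\{n,n^3/q\}$ and $\Phi_{r+1}=\max\{n,4\lambda H\Phi_r/q\}$. Then $n\le\Phi_r\le n^2$ for all $r$, and $\Phi_{k-1}\le q$.

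A ranking in $\Sigma$ is *consistent* if it agrees with all answers so far. A pair is *open* if its order does not follow from those answers by transitivity. A pair *avoids* a set if neither of its objects belongs to the set.

### 4.1 Measuring the remaining uncertainty

Section 3.3 shows that a few objects can remain far from their places after most have been located. We therefore keep a separate set of exceptional objects for each level of accuracy.

**Definition 2.** Sets of objects $(X_w)_{w\in W}$ form a *$\Phi$-profile* if the following hold for every $w$.

- **(P1)** $|X_w|\le\Phi/w$.
- **(P2)** Every consistent ranking disagrees with $\sigma$ on at most $Hw$ pairs avoiding $X_w$.
- **(P3)** Every object belongs to at most $14w\ln n$ open pairs avoiding $X_w$.

For a graph $G$ on the objects, the procedure $\mathrm{Sample}(G,w)$ queries each edge independently with probability $1/w$. It also makes each object a *pivot* independently with probability $1/w$, and queries all edges at the pivots. Its expected cost is at most $3|G|/w$, where $|G|$ is the number of edges.

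**Lemma 4.** *Fix $\sigma$, the earlier answers, a graph $G$ and a set $X_w$. Suppose every open pair avoiding $X_w$ is an edge of $G$. After $\mathrm{Sample}(G,w)$, properties (P2) and (P3) hold for this $w$ with probability at least $1-2n^{-5}$.*

*Proof.* Suppose a consistent ranking disagrees with $\sigma$ on more than $Hw$ pairs avoiding $X_w$. These pairs are open, so they are edges of $G$. The ranking stays consistent with probability at most $e^{-H}$. By a union bound over $\Sigma$, (P2) fails with probability at most $n^{-6}$.

List the objects outside $X_w$ in the order $\sigma$. Except with probability $n^{-5}$, every run of $\lceil6w\ln n\rceil$ consecutive objects in this list contains a pivot. After sampling, the order of such a pivot relative to every other object in the list is known. Two objects separated by a pivot therefore do not form an open pair. This gives (P3). ∎

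### 4.2 Improving a profile in one round

Suppose we have a $\Phi$-profile with $n\le\Phi\le n^2$. By (P1), the set $X_w$ for the largest $w$ is empty. Define the *width* $\kappa(i)$ of object $i$ to be the least $w\in W$ such that $i\notin X_{w'}$ for all $w'\ge w$. Objects of equal width form a *class*. Note that a pair whose larger width is $w$ avoids $X_w$.

Choose any consistent ranking $\pi$. Let $\mathrm{inv}(i)$ count the objects $j$ with $\kappa(j)\le\kappa(i)$ such that $\pi$ and $\sigma$ disagree on $\{i,j\}$. Then

$$\sum_i\kappa(i)\le2\lambda\Phi,\qquad\qquad\sum_i\frac{\mathrm{inv}(i)}{\kappa(i)}\le2\lambda H.\tag{3}$$

For the first bound, the class of width $w>1$ lies in $X_{w/2}$, and the class of width $1$ has at most $n\le\Phi$ members. For the second, (P2) shows that $\mathrm{inv}(i)$ sums to at most $2Hw$ over the class of width $w$.

For a pair with $\kappa(j)\le\kappa(i)$, let $g(i,j)$ be the number of members of $j$'s class lying strictly between $i$ and $j$ in $\pi$. The next batch has two parts, chosen with independent randomness.

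*Landmark queries.* For each class $C$ and each power of two $\mu\le2n$, mark every member of $C$ independently with probability $\min\{1,24\ln n/\mu\}$. Compare every object with the marked objects among the $\mu$ nearest members of $C$ on each side of it in $\pi$.

*Local queries.* For each $w\in W$, put $R_w(i)=qw\kappa(i)/\Phi$. Let $G_w$ consist of the pairs with $\kappa(j)\le\kappa(i)$ and $g(i,j)\le4R_w(i)$. Run $\mathrm{Sample}(G_w,w)$.

When the answers arrive, consider the pairs outside $G_w$ that are still open if this round's local queries are ignored. Choose a maximal matching among them by a fixed rule. Let $X'_w$ be the set of matched objects.

**Lemma 5.** *This batch has expected size $O(q\log^3n)$. With probability $1-O(n^{-4})$, the sets $X'_w$ form a $\Phi'$-profile, where $\Phi'=\max\{n,4\lambda H\Phi/q\}$.*

*Proof.* The expected number of landmark queries is $O(n\log^3n)$. By the first bound in (3),

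$$|G_w|\le\sum_i2\lambda\big(4R_w(i)+1\big)\le16\lambda^2qw+2\lambda n\le18\lambda^2qw.$$

Hence the expected number of local queries is $O(q\lambda^3)$. These estimates use only (P1).

Consider a pair with $\kappa(j)\le\kappa(i)$ and $g(i,j)>2(\mathrm{inv}(i)+\mathrm{inv}(j))$. Choose $\mu$ with $\mu/2<g(i,j)\le\mu$. Of the objects counted by $g(i,j)$, at most $\mathrm{inv}(i)+\mathrm{inv}(j)$ are inverted with $i$ or with $j$. More than $\mu/4$ of them therefore lie between $i$ and $j$ in $\sigma$ as well. If one of these is marked at scale $\mu$, it is compared with both $i$ and $j$, and the pair ceases to be open. None is marked with probability at most $n^{-6}$. So, except with probability $n^{-4}$, the landmark queries settle all such pairs.

In that event, each pair in the matching for $w$ satisfies

$$4R_w(i)<g(i,j)\le2\big(\mathrm{inv}(i)+\mathrm{inv}(j)\big).$$

Since $R_w(j)\le R_w(i)$, one of its objects $v$ has $\mathrm{inv}(v)>R_w(v)$, that is, $\mathrm{inv}(v)/\kappa(v)>qw/\Phi$. By the second bound in (3), there are at most $2\lambda H\Phi/(qw)$ such objects. Thus $|X'_w|\le\Phi'/w$, which is (P1).

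Finally, condition on the landmark queries. This fixes $X'_w$ and leaves the local sampling random. By maximality of the matching, every open pair avoiding $X'_w$ belongs to $G_w$. Lemma 4 and a union bound over $w$ give (P2) and (P3). ∎

### 4.3 The total number of queries

> **Query selection in $k$ rounds**
>
> **Input:** a family $\Sigma$ of rankings and an integer $k\ge2$.
>
> **Round 1.** For each $w\in W$ with $w\ge n^2/q$, run $\mathrm{Sample}(G,w)$ on the complete graph $G$ and set $X_w=\varnothing$. For smaller $w$, let $X_w$ contain every object.
>
> **Rounds $r=2,\dots,k-1$.** Submit the batch of Section 4.2 with $\Phi=\Phi_{r-1}$, and replace each $X_w$ by $X'_w$. If (P1) fails for $\Phi_r$, go directly to the last round.
>
> **Last round.** Query every open pair, and output the resulting order.

*Figure 1: The algorithm of Theorem 3.*

**Theorem 3.** *For every $\sigma\in\Sigma$, the algorithm in Figure 1 outputs $\sigma$ and makes $O(kq\log^3n)$ queries in expectation. In particular, under A1–2 with $d\le n$,*

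$$M_k(n,d)=O\big(k\,(n+n^{3/k}d^{1-2/k})\log^5n\big).$$

*Proof.* No pair is open at the end, so the output is correct. The first round has expected size $O(q\lambda)$. By Lemma 4, it produces a $\Phi_1$-profile with probability $1-O(n^{-4})$. Each middle round begins with (P1) satisfied, and so has expected size $O(q\log^3n)$.

By Lemma 5, with probability $1-O(kn^{-4})$ the last round begins with a $\Phi_{k-1}$-profile. Charge each open pair to its object $i$ of larger width, breaking ties arbitrarily. The pair avoids $X_{\kappa(i)}$. By (P3) and (3), the number of open pairs is at most

$$14\ln n\sum_i\kappa(i)\le28\lambda\Phi_{k-1}\ln n=O(q\log^2n).$$

In the remaining event the last round costs at most $n^2$, which is negligible in expectation.

Under A1 we have $H=O(d\log n)$, and hence $q=O(B\log^2n)$. ∎

Apart from the value of $H$, the algorithm uses $\Sigma$ only to choose a consistent ranking $\pi$. Under A1 this amounts to finding a generic point in an open polyhedron.

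## 5 A two-round algorithm in fixed dimension

For $k=2$, Theorem 3 gives about $n^{3/2}$ queries however small $\Sigma$ is. To do better we use the locations of the objects, and concentrate the first batch on objects that balls rarely separate. A ball *splits* a set if it contains some but not all of its members.

By the perturbation in Section 3.1, we may assume that the coordinates of the objects are algebraically independent. Put $J=\lfloor\frac d{2d-1}\log_2n\rfloor$.

**Lemma 6.** *For fixed $d\ge2$ there are partitions $\mathcal P_0,\dots,\mathcal P_J$ of the objects, each refining the previous one, with $\mathcal P_0$ having a single part. The partition $\mathcal P_\ell$ has $O_d(2^\ell)$ parts, each of size at most $n/2^\ell$, and every ball splits $O_d(2^{\ell(1-1/d)})$ of them.*

This is a standard consequence of polynomial partitioning; see Appendix A.2.

### 5.1 The algorithm

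In the first round, for every $\ell$, query each pair inside a part of $\mathcal P_\ell$ independently with probability $\rho_\ell=2^{\ell-J}$. Also make each object a pivot independently with probability $2^{-J}$, and compare the pivots with everything.

In the second round, query every pair that is *ambiguous* in the sense of [1], meaning that two consistent rankings disagree on it. After this, $\sigma$ is the only consistent ranking.

### 5.2 Analysis of the two-round algorithm

The idea is that an object can only move far by taking members of its smallest part with it. These in turn must take members of the next larger part, and so on, until there are too many inversions to escape notice.

**Theorem 4.** *Assume A1–2. For fixed $d\ge2$, we have $M_2(n,d)=O_d(n^{\alpha(d)}\log^{3/2}n)$.*

*Proof.* The first round has expected size $O(n^22^{-J}\log n)=O(n^{\alpha(d)}\log n)$. Let $H=\ln|\Sigma_{n,d}|+6\ln n=O_d(\log n)$. As in Lemma 4, the following hold with probability $1-O(n^{-5})$.

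- **(a)** For each $\ell$, every consistent ranking disagrees with $\sigma$ on at most $H/\rho_\ell$ pairs lying inside parts of $\mathcal P_\ell$.
- **(b)** Every run of $\lceil6\cdot2^J\ln n\rceil$ consecutive objects in $\sigma$ contains a pivot.

The failure event contributes negligibly to the expected cost, so assume (a) and (b).

Write $\mathrm{pos}(i)$ for the position of $i$ in $\sigma$. Let $\delta^+(i)$ be the largest increase in the position of $i$ over all consistent rankings, and $\delta^-(i)$ the largest decrease. If $i$ precedes $j$ in $\sigma$ and the pair is ambiguous, then

$$\mathrm{pos}(j)-\mathrm{pos}(i)\le2\max\{\delta^+(i),\delta^-(j)\}.$$

So there are at most $2\sum_i(\delta^+(i)+\delta^-(i))$ ambiguous pairs. We bound $\sum_i\delta^+(i)$; the other sum is symmetric.

Put $u_\ell=\lceil3\sqrt{H/\rho_\ell}\rceil$. Let $\varphi_\ell(j)$ be the $u_\ell$-th object after $j$ in $\sigma$ within $j$'s part of $\mathcal P_\ell$, if there is one. This map is injective, and is undefined on at most $u_\ell$ objects of each part. Given $i$, set

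$$i_{J+1}=i,\qquad i_\ell=\varphi_\ell(i_{\ell+1})\quad(\ell=J,\dots,0).$$

Each map $i\mapsto i_\ell$ is injective where defined. By nesting, $i$ and $i_\ell$ lie in the same part of $\mathcal P_\ell$.

*Objects for which $i_0$ is undefined.* There are at most $\sum_\ell u_\ell|\mathcal P_\ell|=O_d(2^J\sqrt H)$ of them. No object can cross a pivot in a consistent ranking, so (b) gives $\delta^+(i)=O(2^J\log n)$. These objects contribute $O_d(4^J\log^{3/2}n)$ to the sum.

*Objects for which $i_0$ is defined.* Let $U_\ell$ consist of the $u_\ell$ objects that follow $i_{\ell+1}$ in its part of $\mathcal P_\ell$, ending with $i_\ell$. Fix a consistent $\pi$. We claim that, for every $\ell$, at least half of $U_\ell$ follows $i$ in $\pi$.

This holds for $\ell=J$ because $\rho_J=1$. Suppose it holds for $\ell+1$ and fails for $\ell$. The sets $U_{\ell+1}$ and $U_\ell$ lie in one part of $\mathcal P_\ell$, and the first precedes the second in $\sigma$. Between these two sets, $\pi$ then inverts at least

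$$\frac{u_\ell u_{\ell+1}}4\ \ge\ \frac{9H}{4\sqrt2\,\rho_\ell}\ >\ \frac H{\rho_\ell}$$

pairs. This contradicts (a) and proves the claim.

An object that follows $i_0$ in $\sigma$ but precedes $i$ in $\pi$ is therefore inverted with at least $u_0/2$ members of $U_0$. By (a), there are at most $2H/(\rho_0u_0)\le u_0$ such objects. Hence

$$\delta^+(i)\ \le\ u_0+\mathrm{pos}(i_0)-\mathrm{pos}(i)\ =\ u_0+\sum_{\ell=0}^J\big(\mathrm{pos}(i_\ell)-\mathrm{pos}(i_{\ell+1})\big).\tag{4}$$

We sum term $\ell$ over $i$. By injectivity, the result is at most the number of ways to choose an initial segment of $\sigma$ and an object $j$ in it with $\varphi_\ell(j)$ outside it. An initial segment is the set of objects in a ball, and each part split by that ball supplies at most $u_\ell$ such objects $j$. By Lemma 6, the sum is

$$O_d\big(nu_\ell2^{\ell(1-1/d)}\big)=O_d\big(n\sqrt H\,2^{(J-\ell)/2+\ell(1-1/d)}\big)=O_d\big(n\sqrt H\,2^{J(1-1/d)}\big),$$

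where the last step uses $d\ge2$. The same bound covers $nu_0$.

Summing (4) over these objects and adding the earlier contribution, the number of ambiguous pairs is

$$O_d\big((n2^{J(1-1/d)}+4^J)\log^{3/2}n\big).$$

Both terms in the inner parentheses are at most $n^{\alpha(d)}$, by the choice of $J$ and because $2d\le3d-2$. ∎

## A Appendix

### A.1 Proof of Lemma 2

Write $(\ell_j,y_j)$ for the object numbered $j$.

*Any number of movers.* Let $\Lambda=16N^{4p}$, and place object $j$ at

$$\big(y_j,\ z_{\ell_j},\ \Lambda^{\ell_j},\ \Lambda^{\ell_j}j,\ \dots,\ \Lambda^{\ell_j}j^{2p}\big)\in\mathbb R^{D+2p+2}.$$

For any $K$ and any polynomial $P$ of degree at most $2p$, the score $K\chi_a(j)+\Lambda^{\ell_j}P(j)$ is linear in these coordinates. Take

$$P(x)=\prod_{s=1}^p(x-i_s)^2+Q(x),$$

where $Q$ has degree less than $p$ and satisfies

$$Q(i_s)=(1+i_s/N)\,\Lambda^{t_s-1/2-\ell_{i_s}}.$$

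These values lie in $(0,2\Lambda^{-1/2}]$. Lagrange's formula gives $|Q(j)|\le pN^{p-1}\cdot2\Lambda^{-1/2}\le1/2$ for every $j\in[N]$.

If $j$ is not a mover, then $1/2\le P(j)\le N^{2p}$, and so

$$\tfrac12\Lambda^{\ell_j}\le\Lambda^{\ell_j}P(j)\le\tfrac14\Lambda^{\ell_j+1/2}.$$

For the mover $i_s$, this term equals $(1+i_s/N)\Lambda^{t_s-1/2}$. That value lies above the ranges for levels below $t_s$, and below the range for level $t_s$. For a common destination it increases with $i_s$. The second term of the score therefore orders each chain correctly, and a large $K$ puts the chains in order.

*One mover.* Let $\Lambda=8LN$, and place object $j$ at

$$\big(y_j+\eta j\Lambda^j,\ z_{\ell_j},\ \Lambda^j\big)\in\mathbb R^{D+2},$$

where $\eta>0$ is small. For a mover $i$ with destination $t$, put

$$\gamma=\frac{\Lambda^i}{2L},\qquad \xi=i+\frac{\ell_i-t+1/2}{2L}\in(i,i+1),\qquad f(j)=\gamma\ell_j+(j-\xi)\Lambda^j.$$

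The level is a linear function of its digits, so $\chi_a(j)+\eta f(j)$ is a linear score. Choose $\eta$ so that $|\eta f(j)|<1/2$ for all of the finitely many choices of $i,t,j$. The score then puts the chains in order, and orders each chain by $f$.

There are three cases.

- For $j<i$, we have $|f(j)-\gamma\ell_j|<N\Lambda^{i-1}=\gamma/4$.
- For $j>i$, the value $f(j)$ exceeds $\gamma\ell_j$ and increases with $j$.
- For the mover, $f(i)=\gamma(t-1/2)$.

By the first two cases, the objects other than $i$ appear in order of level in every chain. All objects of level less than $L$ are numbered below $i$. The first and third cases therefore place $i$ directly before the object of level $t$. ∎

### A.2 Proof of Lemma 6

We use two published results.

- *Polynomial ham sandwich theorem* (see [10, Section 4]). For any $s$ finite sets in $\mathbb R^d$, there is a nonzero polynomial $g$ of degree $O_d(s^{1/d})$ such that each of $\{g>0\}$ and $\{g<0\}$ contains at most half of each set.
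- *Warren's bound* [11]. The complement of the zero set of a polynomial of degree at most $E$ in $\mathbb R^e$, where $E\ge1$, has $O_e(E^e)$ connected components.

Choose $g_1,g_2,\dots$ in turn, letting $g_\ell$ bisect the $2^{\ell-1}$ sets of objects defined by the strict signs of $g_1,\dots,g_{\ell-1}$. The product $F_\ell=g_1\cdots g_\ell$ has degree $E=O_d(2^{\ell/d})$. Each component of $\{F_\ell\ne0\}$ lies in one sign class, so it contains at most $n/2^\ell$ objects.

Define $\mathcal P_\ell$ by grouping the objects according to these components, and making each object in $\{F_\ell=0\}$ a singleton. With $F_0=1$, these partitions are nested and $\mathcal P_0$ has one part. The size bound holds for singletons because $2^J\le n$.

Fewer than $\binom{E+d}{d}$ objects lie in $\{F_\ell=0\}$. Indeed, evaluate the monomials of degree at most $E$ at that many objects. The determinant of the resulting matrix is a nonzero integer polynomial in the coordinates, so it does not vanish, by algebraic independence. Together with Warren's bound, this gives $|\mathcal P_\ell|=O_d(E^d)=O_d(2^\ell)$.

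If a ball splits a part, that part is not a singleton, and its component meets the bounding sphere in a nonempty relatively open set. Parametrize the sphere minus one point by stereographic projection. After clearing positive denominators, $F_\ell$ becomes a polynomial of degree at most $2E$ in $d-1$ variables. By Warren's bound, the sphere meets $O_d(E^{d-1})=O_d(2^{\ell(1-1/d)})$ components. ∎
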